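# Per-Node Value Learning for Two-Hop MIMO Cooperative Systems: A Corrected Convergence Theorem with an Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the almost-sure convergence theorem of Wang, Lau and Cui for queue-aware control of buffered MIMO relays. On the representative states, their Bellman equation splits into single-queue equations, which are contractions when the relays are treated before the source. One scalar averaging lemma then replaces the stochastic approximation theory of the original argument. The theorem itself needs correction: its printed hypothesis holds for no policy, and some feasible systems have no limit of the asserted kind. For the synchronous recursion and strictly feasible constraints, we prove that the iterates are bounded, that the value functions track the Bellman solution, and that the constraints hold in long-run weighted average. The original conclusion follows whenever the Lagrange multipliers converge. Whether they must converge under strict feasibility is left open.

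## I. Introduction

Relay buffers allow one half-duplex relay to receive while another transmits, at the price of queueing delay. In [1], Wang, Lau and Cui model delay-optimal control of such a system as a constrained Markov decision process. They approximate its value function by a sum of per-node functions, which are learned online together with the Lagrange multipliers (LMs). Their main convergence result [1, Theorem 1] asserts that the iterates converge almost surely, and that the limit satisfies both the constraints and the Bellman equation on a set of representative states. Related schemes appear in [2]–[4]. Our comments concern only the arXiv text [1].

The argument in [1] bounds products of policy-dependent matrices. It also invokes general results on asynchronous updates, stability, two timescales and perturbation analysis, and the part on the LMs is only a sketch. Later theory does not supply the theorem directly. In [5] and [6], stochastic relative value iteration is analyzed with fixed costs. In [7], two-timescale iterations are shown to be stable and convergent. However, that result assumes Lipschitz updates and globally stable limiting differential equations, which are not available for the auction of [1].

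In this paper, we use the fact that a representative state has only one nonempty queue. Each relay therefore solves its own draining problem, and the source solves a single-queue problem in which the relay values act as prices. The only substantial results we quote are Brouwer's fixed point theorem and the almost-sure convergence of $L^2$-bounded martingales.

**Our result falls short of the conclusion printed in [1].** Section V shows that the printed hypothesis is vacuous, that the printed update does not have the Bellman solution as a rest point, and that the conclusion can fail for every update rule. We therefore treat the synchronous recursion that [1, Appendix D] analyzes, with an arrival condition in place of the printed hypothesis. We also add mild conditions on the antennas and step sizes. For the LMs we prove boundedness, not convergence. We do not prove the heavy-traffic claim [1, Theorem 2].

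Several ingredients come from earlier work. Per-user fixed point equations are built into the design of [8], and updating all queue lengths from one observation is the virtual experience of [9]. Span contraction goes back to White [10]. Measuring the fast iterate against the running maximum of the slow one appears in [7]. Bounding multipliers by a quadratic drift under strict feasibility is standard [11], [12], as is correcting a drift by a relative value function [13].

## II. System Models

We write $a\wedge b=\min(a,b)$ and $\operatorname{sp}(v)=\max v-\min v$. The norm $|\cdot|$ is Euclidean, and $C$ denotes a deterministic constant that may change from line to line.

### A. Physical Layer and Queue Dynamics

There is a source $S$, a destination, and $M\ge2$ relays. The source and destination have $N_T$ antennas, and each relay has $N_R$. Every buffer holds $N=N_Q$ bits.

An action chooses a receiving relay $m$, a transmitting relay $n\ne m$, a split of the data streams, and integers $0\le r\le Q_S$ and $0\le r'\le Q_n$. It uses the least powers that carry $r$ bits from $S$ to $m$ and $r'$ bits from $n$ to the destination, with the interference at $m$ nulled as in [1]. After $X$ new bits arrive,

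$$Q_S'=(Q_S-r+X)\wedge N,\qquad Q_m'=(Q_m+r)\wedge N,\qquad Q_n'=Q_n-r'. \tag{1}$$

The other queues are unchanged.

**Assumption 1 (Channel Fading).** *The entries of the channel state $H$ are i.i.d. $\mathcal{CN}(0,1)$, independently across frames. Moreover, $N_T,N_R\ge2$, and $N_R\ge4$ if $N_T=2$.*

**Assumption 2 (Arrival Process).** *The arrivals are i.i.d. nonnegative integers, independent of the channels, and $\rho=\Pr[X\ge N]>0$.*

Poisson arrivals satisfy Assumption 2. Remark 2 treats the case $\rho=0$.

Let $p_{S,m}(r)$ and $p_{m,D}(r)$ be the least powers that carry $r$ bits on one link while the other is silent. They depend on $H$, vanish only at $r=0$, and are nondecreasing in $r$. Let $\bar p=\bar p(H)$ be the largest total power of any of the finitely many actions. We need two facts.

- **Second moment.** We have $\mathbb E\bar p^2<\infty$. Indeed, beamforming over an effective channel $G$ needs power at most $C/\|G\|_F^2$, and $G$ has at least three i.i.d. complex Gaussian entries, even after nulling.
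- **Scaling.** Replacing $H$ by $sH$ divides all powers by $s^2$ and preserves null sets. Hence $\Pr[\bar p\le\alpha]>0$ for every $\alpha>0$.

### B. Constraints and Control Policy

Collect the overflow indicator and node powers, their budgets, and their LMs in the vectors

$$c=(\mathbf 1[Q_S=N],p_S,p_1,\dots,p_M),\quad b=(D,P_S,P_R,\dots,P_R),\quad \gamma=(\gamma_d,\gamma_S,\gamma_1,\dots,\gamma_M).$$

The constraints require that, in steady state,

$$\mathbb Ec\le b. \tag{2}$$

They are *strictly feasible* if some stationary policy has a steady state with $\mathbb Ec\le b-\eta\mathbf 1$ for some $\eta>0$.

The parameter $W=(V_S,V_1,\dots,V_M)$ consists of functions on $\{0,\dots,N\}$ that vanish at $0$. Put $V(Q)=\sum_mV_m(Q_m)$, where the sum includes $m=S$. An action is *greedy* for $(\gamma,W)$ if it attains

$$\hat T(Q)=\min_{\text{actions}}\Big\{\sum_mQ_m+\langle\gamma,c\rangle+\mathbb E_XV(Q')\Big\}. \tag{3}$$

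This is the minimization that the auction of [1] is designed to perform. We use nothing else about the auction.

## III. Bellman Equation on the Representative States

The representative state $\beta_{m,q}$ has $q$ bits at node $m$ and none elsewhere. As in [1, Appendix D], take the average-cost constant to be $\theta=\mathbb E_H\hat T(0)$. The Bellman equation on the representative states is then

$$V_m(q)=\mathbb E_H\big[\hat T(\beta_{m,q})-\hat T(0)\big]\qquad\text{for all }m,q. \tag{4}$$

Set $X_S=X$, and $X_m=0$ for each relay. Define single-queue costs and operators by

$$k_m(q,r)=q+\gamma_mp_{m,D}(r)\qquad(1\le m\le M),$$

$$k_S(q,r)=q+\gamma_d\mathbf 1[q=N]+\min_{1\le m\le M}\{\gamma_Sp_{S,m}(r)+V_m(r)\},$$

$$\hat T_mv(q)=\min_{0\le r\le q}\big\{k_m(q,r)+\mathbb E_Xv((q-r+X_m)\wedge N)\big\},\qquad T_m=\mathbb E_H\hat T_m. \tag{5}$$

**Lemma 1 (Decoupling).** *For every node $m$ and every $q$,*

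$$\hat T(\beta_{m,q})-\hat T(0)=\hat T_mV_m(q)-\hat T_mV_m(0).$$

**Lemma 2 (Solution of the Bellman Equation).** *For each $\gamma\ge0$, equation (4) has exactly one solution $W^\infty(\gamma)$. It is continuous in $\gamma$, and $V_m^\infty(q+1)\ge V_m^\infty(q)+1$ for every node $m$ and every $q<N$.*

*Proof.* Both lemmas are proved in Appendix A. ∎

## IV. Distributive Online Algorithm

### A. Learning the Per-Node Value Functions and the LMs

**Algorithm 1 (Synchronous Learning).** Start from any $W^0$, $\gamma^0\ge0$ and $Q(0)$. In frame $t$, take a greedy action for $(\gamma^t,W^t)$, breaking ties in a fixed order, and let $c^t$ be its cost vector. With $\hat T_m^t$ evaluated at $(\gamma^t,W^t,H(t))$, set

$$V_m^{t+1}(q)=(1-\epsilon_v^t)V_m^t(q)+\epsilon_v^t\big[\hat T_m^tV_m^t(q)-\hat T_m^tV_m^t(0)\big]\quad\text{for all }m,q, \tag{6}$$

$$\gamma_i^{t+1}=\big(\gamma_i^t+\epsilon_i^t(c_i^t-b_i)\big)^+. \tag{7}$$

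Here $\epsilon_i^t$ is $\epsilon_d^t$ for the overflow constraint and $\epsilon_p^t$ for the power constraints.

As in [1], the three deterministic step sequences are positive, have infinite sums and finite sums of squares, and satisfy $\epsilon_p^t,\epsilon_d^t=o(\epsilon_v^t)$. We also require $\epsilon_p^t$ and $\epsilon_d^t/\epsilon_p^t$ to be nonincreasing.

**Remark 1 (Signaling).** A relay updates its own function from its own channel. To update $V_S$, each relay broadcasts the $N$ numbers $\gamma_Sp_{S,m}(r)+V_m(r)$. This traffic is additional to the bids of [1].

### B. Almost-Sure Convergence

Both timescales are handled by the following deterministic fact.

**Lemma 3 (Averaging).** *Let $K_t\ge1$ be nondecreasing. Suppose that, for all large $t$, we have $a_t\in[0,1]$ and*

$$x_{t+1}\le(1-a_t)x_t+a_ty_t+\zeta_t,$$

*where $\sum_t\zeta_t/K_t$ converges. If $\sum_ta_t=\infty$ or $K_t\to\infty$, then*

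$$\limsup x_t/K_t\le\max\{0,\ \limsup y_t/K_t\}.$$

*Proof.* See Appendix B. ∎

**Lemma 4 (Value Functions over Timescale I).** *Almost surely, if $\gamma^t$ is bounded, then $W^t-W^\infty(\gamma^t)\to0$. The same holds when the LMs are kept fixed.*

*Proof.* See Appendix C. ∎

**Lemma 5 (LMs over Timescale II).** *If the constraints are strictly feasible, then $\gamma^t$ is almost surely bounded.*

*Proof.* See Appendix D. ∎

Call the greedy policy *well defined* if, for each $Q$ and almost every $H$, all greedy actions use the same powers and leave the same queue lengths. The analysis in [1] treats its policies as well defined and unichain.

**Theorem 1 (Convergence of Algorithm 1).** *Suppose the constraints are strictly feasible. For every initial condition, the following hold almost surely.*

1. *The iterates are bounded, and $W^t-W^\infty(\gamma^t)\to0$.*
2. *Every constraint holds in step-weighted average:*

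$$\limsup_{n\to\infty}\frac{\sum_{t<n}\epsilon_i^tc_i^t}{\sum_{t<n}\epsilon_i^t}\le b_i.$$

3. *If $\gamma^t\to\gamma^*$, then $(\gamma^t,W^t)\to(\gamma^*,W^\infty(\gamma^*))$, which solves (4). The greedy policy of this limit, if well defined and unichain, satisfies (2).*

*Without strict feasibility, these statements hold on almost every path on which $\gamma^t$ is bounded.*

*Proof.* See Appendix E. ∎

## V. Counterexamples and Discussions

This section explains why the statement in [1] has to change.

**Example 1 (The Printed Hypothesis).** The condition of [1, Lemma 4], inherited by [1, Theorem 1], asks for a strictly positive column in a product of matrices of the form $(1-\epsilon)\mathbf I+\epsilon\mathbf M^{-1}\mathbf P\mathbf M$. By the definition of $\mathbf M^{-1}$ there, its row $(m,0)$ is zero for every node $m$. Row $(m,0)$ of the product therefore vanishes off the diagonal. Rows $(S,0)$ and $(1,0)$ have disjoint supports, so no column is positive. For a feasible system, the printed theorem is thus vacuous.

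The intended meaning is accessibility of a common state [1, Remark 5]. Assumption 2 is exactly this requirement for the source queue under all policies. Indeed, the silent policy forces the common queue length to be $N$, and the policy that always empties the source reaches $N$ only if $\rho>0$. Conversely, $\rho>0$ makes $N$ reachable in one frame.

**Example 2 (The Printed Update).** At a relay state $\beta_{m,q}$, [1, Algorithm 1] uses the increment $q+B^*-V_m(q)$, where the winning bid is $B^*=\hat T_mV_m(q)-q-V_m(q)$. At the solution of (4), this increment has mean $-V_m^\infty(q)\le-q$, so the solution is not a rest point. The mean of (6) is the recursion analyzed in [1, Appendix D].

**Example 3 (Updating Only on Visits).** The printed algorithm changes $V_m(q)$ only when $Q(t)=\beta_{m,q}$. Start with two nonempty relays, and with $V_m^0(q)=-q$ for every relay. No greedy action then removes a bit from a relay. No representative state is ever visited, and $W^t=W^0$ forever. Updating only on visits therefore needs further assumptions. See [14] for divergence of another average-cost method with such updates.

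The last obstruction does not depend on the update rule.

**Theorem 2 (No Admissible Limit on the Feasibility Boundary).** *Let $M=2$, $N\ge2$ and $P_R>0$, and let $X$ be Poisson with any positive mean. Set*

$$D=\Pr[X\ge N],\qquad P_S=\mathbb E\min_mp_{S,m}(X\wedge N).$$

*Then (2) is feasible. However, for no $\gamma\ge0$ does a stationary greedy policy for $(\gamma,W^\infty(\gamma))$ satisfy (2), whatever the rule for breaking ties.*

*Proof.* See Appendix F. ∎

Hence feasibility alone does not ensure that the limit asserted in [1, Theorem 1] exists, however large the buffers and the load are. This is also the limit whose optimality is claimed in [1, Theorem 2].

## VI. Summary

On the representative states, per-node learning is a cascade of single-queue contractions. With one averaging lemma, this gives tracking of the Bellman solution and, under strict feasibility, bounded LMs and feasibility in weighted average. The conclusion of [1, Theorem 1] can fail on the boundary of the feasible region. In the interior, convergence of the LMs to a point remains open.

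## Appendix A: Proof of Lemmas 1 and 2

At a relay state $\beta_{m,q}$, only relay $m$ can send, so

$$\hat T(\beta_{m,q})=\hat T_mV_m(q)+\mathbb EV_S(X\wedge N).$$

At $\beta_{S,q}$, only the source can send, and $r$ bits sent to the empty relay $m$ add $V_m(r)$. Hence $\hat T(\beta_{S,q})=\hat T_SV_S(q)$. Subtracting the case $q=0$ proves Lemma 1.

We next establish three properties of (5). When $m=S$, assume that the relay functions are nondecreasing, so that $k_m(q,r)$ is nondecreasing in $r$ for every node. Put $d(v)=\min_{q<q'}(v(q')-v(q))$.

*Monotonicity.* Let $q<q'$, and suppose an optimal choice at $q'$ leaves $y$ bits. At $q$, leave $y\wedge q$ bits. This sends no more bits, so $k_m$ is smaller by at least $1$. The expected value term is smaller by at least $d(v)\wedge0$. Hence

$$d(\hat T_mv)\ge1+(d(v)\wedge0), \tag{8}$$

and the same bound holds for $T_m$.

*Upper bound.* Sending everything gives

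$$T_mv(N)-T_mv(0)\le\mathbb Ek_m(N,N). \tag{9}$$

*Contraction.* We claim that

$$\operatorname{sp}(T_mv-T_mu)\le(1-\kappa)\operatorname{sp}(v-u). \tag{10}$$

For the source this holds with $\kappa=\rho$. For a relay it holds with $\kappa=\Pr[\gamma_m\bar p\le\frac12]>0$, provided $d(u),d(v)\ge\frac12$.

To prove it, put $e=v-u$. A difference of two minima over the same set lies between the least and greatest termwise differences. For the source, these all lie in $\rho e(N)+(1-\rho)[\min e,\max e]$. For a relay, they lie in $[\min e,\max e]$. Moreover, when $\gamma_m\bar p\le\frac12$, the choice $r=q$ is optimal for both $u$ and $v$, so the difference equals $e(0)$ at every $q$. Averaging over $H$ proves (10).

By (8) and (9), the continuous map $v\mapsto T_mv-T_mv(0)$ sends the compact convex set

$$\{v:\ 0=v(0)\le\dots\le v(N)\le\mathbb Ek_m(N,N)\}$$

into itself. Brouwer's theorem gives a fixed point, first for each relay and then for the source.

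In the same order, any solution of (4) satisfies $d\ge1+(d\wedge0)$, and hence $d\ge1$. It is then unique by (10). Finally, the solutions are locally bounded in $\gamma$ by (9), and (4) is continuous in $(\gamma,W)$. Uniqueness therefore implies continuity. ∎

## Appendix B: Proof of Lemma 3

Fix $\ell>\max\{0,\limsup y_t/K_t\}$. Take $s$ so large that the hypotheses and $y_t\le\ell K_t$ hold for $t\ge s$. For $n>s$, put $w_t=\prod_{j=t+1}^{n-1}(1-a_j)$. Since $\sum_{t=s}^{n-1}w_ta_t\le1$, iteration gives

$$x_n\le w_{s-1}x_s+\ell K_n+\sum_{t=s}^{n-1}w_t\zeta_t.$$

The first term is $o(K_n)$ under either alternative. The weights $w_tK_t$ are nondecreasing in $t$ and lie in $[0,K_n]$. Summation by parts therefore bounds the last term by

$$K_n\max_{s\le j<n}\Big|\sum_{t=j}^{n-1}\zeta_t/K_t\Big|.$$

Divide by $K_n$, let $n\to\infty$, and then let $s\to\infty$. This gives $\limsup x_n/K_n\le\ell$. ∎

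## Appendix C: Proof of Lemma 4

From now on, put $K_t=1+\max_{s\le t}|\gamma^s|$ and $\bar p_t=\bar p(H(t))$. Let $\mathbb E_t$ denote expectation given the history before $H(t)$ is drawn, and let $T_m^t$ be $T_m$ at $(\gamma^t,W^t)$.

Call $\zeta_t$ *negligible* if $\sum_t\zeta_t/K_t$ converges almost surely. A step size times a martingale difference bounded by $CK_t(1+\bar p_t)$ is negligible, because the series is then an $L^2$-bounded martingale. We use finitely many such series and fix a path on which they all converge. Steps 1 and 2 do not require $\gamma^t$ to be bounded.

**Step 1: A priori bounds.** The channel enters (5) only through power costs in $[0,K_t\bar p_t]$. Thus $\hat T_m^tV_m^t(q)$ differs from its conditional mean $T_m^tV_m^t(q)$ by at most $K_t(\bar p_t+\mathbb E\bar p)$. For any $q,q'$, set

$$x_t=V_m^t(q)-V_m^t(q'),\qquad y_t=T_m^tV_m^t(q)-T_m^tV_m^t(q').$$

By (6),

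$$x_{t+1}=(1-\epsilon_v^t)x_t+\epsilon_v^ty_t+\text{negligible}. \tag{11}$$

By (6) and (8), the quantity $d_t=d(V_m^t)$ eventually satisfies

$$d_{t+1}\ge(1-\epsilon_v^t)d_t+\epsilon_v^t\big(1+(d_t\wedge0)\big).$$

While $d_t$ is negative, it gains at least $\epsilon_v^t$ per frame. So it becomes nonnegative and stays so, and then $\liminf d_t\ge1$. This argument applies first to the relays and then to the source.

In the same order, Lemma 3 applied to (11) with $(q,q')=(N,0)$, together with (9), gives $V_m^t(N)=O(K_t)$. Consequently, for all nodes and all large $t$,

$$d(V_m^t)\ge\tfrac12,\qquad V_m^t=O(K_t). \tag{12}$$

**Step 2: Tracking a slow target.** Let $u_\gamma$ be Lipschitz in $\gamma$, with $u_\gamma(0)=0$. Suppose that, for some $\kappa>0$,

$$\operatorname{sp}(T_m^tV_m^t-u_{\gamma^t})\le(1-\kappa)\operatorname{sp}(V_m^t-u_{\gamma^t})+o(K_t). \tag{13}$$

We claim that $V_m^t-u_{\gamma^t}=o(K_t)$.

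Put $\phi_t=u_{\gamma^t}(q)-u_{\gamma^t}(q')$. By (7), $|\phi_{t+1}-\phi_t|$ is at most a constant times

$$\epsilon_p^t(1+\bar p_t)=\epsilon_p^t(1+\mathbb E\bar p)+\epsilon_p^t(\bar p_t-\mathbb E\bar p).$$

The first term on the right is $o(\epsilon_v^t)$, and the second is negligible. By (11), Lemma 3 applies to $\pm(x_t-\phi_t)$ and gives

$$\limsup|x_t-\phi_t|/K_t\le\limsup|y_t-\phi_t|/K_t. \tag{14}$$

Let $L=\limsup\operatorname{sp}(V_m^t-u_{\gamma^t})/K_t$, which is finite by (12). Maximizing (14) over $q,q'$ and using (13) gives $L\le(1-\kappa)L$. Thus $L=0$, as claimed.

If $\gamma^t$ is bounded, continuity of $u_\gamma$ suffices. On a compact set it is a uniform limit of Lipschitz functions, and (14) passes to uniform limits.

**Step 3: Relays first, then the source.** Let $\gamma^t$ be bounded, and take $u_\gamma=V_m^\infty(\gamma)$.

For a relay, $T_m^tu_{\gamma^t}-u_{\gamma^t}$ is constant in $q$. So (10) and (12) give (13), with $\kappa$ bounded away from zero. Hence every relay function tracks its target.

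The source operator depends on $W^t$ only through the relay functions. It follows that $\operatorname{sp}(T_S^tu_{\gamma^t}-u_{\gamma^t})\to0$ for $u_\gamma=V_S^\infty(\gamma)$. Now (10) gives (13) for the source as well. For fixed LMs the argument is the same, with $\phi_t$ constant. ∎

**Remark 2 (General Arrivals).** Suppose only that $\Pr[X=x]>0$ for some $x\ge1$. Then Lemma 2 still holds where $\gamma_S>0$, and Lemma 4 holds on paths with $\liminf\gamma_S^t>0$.

Only the source contraction needs replacing. Let $u,v$ be bounded, and let $\gamma_S$ be bounded away from zero. By scaling, there is an event of fixed positive probability on which fading makes $r=0$ optimal for both functions at every $q$. With $e=v-u$ and $\sigma q=(q+x)\wedge N$, we obtain, for some $\kappa>0$,

$$T_Sv(q)-T_Su(q)\in\kappa e(\sigma q)+(1-\kappa)[\min e,\max e].$$

By (14), $\Delta(q,q')=\limsup|x_t-\phi_t|$ then satisfies

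$$\Delta(q,q')\le\kappa\Delta(\sigma q,\sigma q')+(1-\kappa)\max\Delta.$$

So $\sigma$ maps maximizing pairs to maximizing pairs. Since $\sigma^N$ is constant, $\max\Delta=0$. The same argument, applied to the difference of two solutions, gives uniqueness.

## Appendix D: Proof of Lemma 5

Suppose that $K_t\to\infty$ on the fixed path. We shall show that $|\gamma^t|=o(K_t)$. This is a contradiction, since $K_t=1+|\gamma^t|$ infinitely often.

**Step 1: The relay values are small.** Fix $\alpha>0$, and put $\pi=\Pr[\bar p\le\alpha]>0$. A relay may send everything when $\bar p\le\alpha$ and nothing otherwise. Hence

$$T_m^tV_m^t(N)\le N+\pi\alpha K_t+(1-\pi)V_m^t(N),\qquad T_m^tV_m^t(0)=0.$$

By (11), Lemma 3 with $a_t=\pi\epsilon_v^t$ gives $\limsup V_m^t(N)/K_t\le\alpha$. Since $\alpha$ is arbitrary, (12) shows that $V_m^t=o(K_t)$ for every relay.

**Step 2: The source behaves as an isolated queue.** Let $T_\gamma^0$ be the source operator with all relay functions set to zero. The argument of Appendix A gives a function $U_\gamma\ge0$ and a constant $\theta_\gamma$ with

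$$U_\gamma(0)=0,\qquad T_\gamma^0U_\gamma=U_\gamma+\theta_\gamma. \tag{15}$$

By (10), $\rho\operatorname{sp}(U_\gamma-U_{\gamma'})\le C|\gamma-\gamma'|$, so $U_\gamma$ is Lipschitz. By Step 1, $T_S^t$ and $T^0_{\gamma^t}$ differ by $o(K_t)$. Thus (13) holds with $u_\gamma=U_\gamma$, and

$$\max_Q|V^t(Q)-U_{\gamma^t}(Q_S)|=o(K_t). \tag{16}$$

**Step 3: Negative drift.** By (15), every policy satisfies

$$\theta_\gamma+U_\gamma(Q_S)\le N+\mathbb E[\langle\gamma,c\rangle+U_\gamma(Q_S')\mid Q].$$

Averaging over the strictly feasible steady state gives $\theta_\gamma\le N+\langle\gamma,b\rangle-\eta|\gamma|$. Now put

$$g_t=\langle\gamma^t,c^t-b\rangle+U_{\gamma^t}(Q_S(t+1))-U_{\gamma^t}(Q_S(t)).$$

In (3), compare the greedy action with the action that attains the minimum in (15) and keeps all relays silent. By (16), replacing $V^t$ by $U_{\gamma^t}$ changes each side by $o(K_t)$, uniformly in $H$. Therefore

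$$\mathbb E_tg_t\le\theta_{\gamma^t}-\langle\gamma^t,b\rangle+o(K_t)\le-\eta|\gamma^t|+o(K_t). \tag{17}$$

Also, $|g_t|\le CK_t(1+\bar p_t)$.

**Step 4: Averaging.** Let $\gamma_p$ be the vector of power LMs, and define

$$L_t=(\gamma_d^t)^2+\frac{\epsilon_d^t}{\epsilon_p^t}|\gamma_p^t|^2+2\epsilon_d^tU_{\gamma^t}(Q_S(t))\ge0.$$

Square (7), and use the monotonicity of the steps and the Lipschitz property of $U_\gamma$. This gives

$$L_{t+1}\le L_t+2\epsilon_d^tg_t+C(\epsilon_p^t)^2(1+\bar p_t)^2. \tag{18}$$

The last term is almost surely summable, because its expectations are.

Put $z_t=L_t/K_t$, so that $z_t\le C(1+|\gamma^t|)$. By (17), $\mathbb E_tg_t\le-\eta'z_t+o(K_t)$ for some $\eta'>0$. Dividing (18) by $K_t$ and using $K_{t+1}\ge K_t$, we get

$$z_{t+1}\le(1-a_t)z_t+a_t\,o(K_t)+\text{negligible},\qquad a_t=2\eta'\epsilon_d^t/K_t.$$

Lemma 3 gives $z_t=o(K_t)$, and hence $\gamma_d^t=o(K_t)$.

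Repeat this step with $L_t=|\gamma_p^t|^2+2\epsilon_p^tU_{\gamma^t}(Q_S(t))$. In (18), $\epsilon_d^t$ becomes $\epsilon_p^t$, and $g_t$ loses the term $\gamma_d^t(c_d^t-D)$. That term is known before $H(t)$ is drawn and is $o(K_t)$, so (17) still holds. We obtain $|\gamma_p^t|=o(K_t)$, which completes the contradiction. ∎

## Appendix E: Proof of Theorem 1

By Lemma 5, it suffices to consider paths on which $\gamma^t$ is bounded. Part 1 then follows from Lemmas 2 and 4. Summing (7) gives $\sum_{t<n}\epsilon_i^t(c_i^t-b_i)\le\gamma_i^n$, which proves part 2.

In part 3, convergence follows from part 1 and the continuity of $W^\infty$. Let $P^*$ be the queue transition matrix of the limit policy, and let $c^*(Q)$ be its mean cost vector. There are finitely many actions, so for each $(Q,H)$ the greedy action at time $t$ is eventually greedy for the limit. By dominated convergence,

$$\mathbb E_t\mathbf 1[Q(t+1)=Q']-P^*(Q(t),Q')\to0,\qquad \mathbb E_tc^t-c^*(Q(t))\to0. \tag{19}$$

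Fix $i$, and let $\nu_n$ be the empirical distribution of $Q(0),\dots,Q(n-1)$ with weights $\epsilon_i^t$. These weights are nonincreasing, so the sums

$$\sum_{t<n}\epsilon_i^t\big(\mathbf 1[Q(t+1)=Q']-\mathbf 1[Q(t)=Q']\big)$$

are bounded. Martingale convergence and (19) then give $\nu_nP^*-\nu_n\to0$. Since $P^*$ is unichain, $\nu_n$ tends to its stationary distribution $\pi^*$. Martingale convergence and (19) also show that the weighted average of $c_i^t$ tends to $\sum_Q\pi^*(Q)c_i^*(Q)$. By part 2, this is at most $b_i$. ∎

## Appendix F: Proof of Theorem 2

Emptying the source into the cheaper relay in every frame meets both source constraints with equality. The relays meet theirs by never spending more than $P_R$ in a frame. So (2) is feasible.

Conversely, consider any steady state that satisfies (2). Leaving a bit at the source raises the next overflow probability to at least $\Pr[X\ge N-1]>D$. Hence the source is almost surely emptied, and $Q_S$ is distributed as $X\wedge N$. The power budget then forces the source to use the cheaper relay almost surely.

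Suppose this policy is greedy for $(\gamma,W^\infty(\gamma))$. Label the relays so that $V_2(1)\le V_1(1)$. The support of the steady state is closed under transitions of positive probability, and we claim that it contains $(Q_S,Q_1,Q_2)=(1,1,0)$.

A frame with $X=0$ empties the source. By Lemma 2, each further frame with $X=0$ and $|\gamma|\bar p<1$ removes at least one bit from the relays, until they are empty. One arrival then leads to $(1,0,0)$. Another frame with one arrival, in which relay 1 is cheaper, leads to $(1,1,0)$.

At $(1,1,0)$, compare two choices in (3), omitting their common terms.

- Sending the source's bit to relay 1 costs at least $V_1(2)\ge V_2(1)+1$, because relay 1 cannot transmit while receiving.
- Sending it to relay 2, while relay 1 delivers its own bit, costs at most $V_2(1)+|\gamma|\bar p$.

Thus the greedy policy does not send to the cheaper relay on the event

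$$\{p_{S,1}(1)<p_{S,2}(1)\}\cap\{|\gamma|\bar p<1\}.$$

The first set has probability $1/2$ and is invariant under scaling of $H$, so the intersection has positive probability. This is a contradiction. ∎
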